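# Aggregation and Sparsity without a Uniform Bound on the Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on a known set $S$ of orthonormal functions is stable once the sample size exceeds $K(S)=\sup_x\sum_{j\in S}f_j^2(x)$ by a logarithmic factor. We show that the same quantity governs estimation when $S$ is unknown. Consider any dictionary of $M$ functions whose normalized Gram matrix is bounded below by $\kappa$, with random design and subexponential errors. An iterated penalized least squares estimator then satisfies a sparsity oracle inequality, with leading constant one in the empirical norm, over all supports with $K(S)\le c\kappa n/(\log M\log n)$. Without noise it recovers all vectors with such supports exactly. In contrast, for some orthonormal dictionaries, $\ell_1$ penalization with any positive design-dependent weights needs at least a constant times $K(S)^{3/2}$ observations. The main tool is a comparison of empirical and population norms that holds for every dictionary.

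## 1 Introduction

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, of a random pair, with
$$Y_i=f(X_i)+W_i .$$
The $X_i$ have an unknown distribution $\mu$ on a measurable space $\mathcal X$, and $f\in L_2(\mu)$. We are given functions $f_1,\dots,f_M$ on $\mathcal X$, $M\ge2$, with $0<\|f_j\|<\infty$.

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ to the empirical measure $\mu_n$ of the design. For $\lambda\in\mathbb R^M$ put $\mathsf f_\lambda=\sum_j\lambda_jf_j$. Let $J(\lambda)$ be the support of $\lambda$ and $M(\lambda)$ its cardinality. The vector $\lambda_T$ equals $\lambda$ on $T$ and vanishes elsewhere.

**Assumption (A1).** *We have $\mathbb E(W_i|X_i)=0$ and $\mathbb E[\exp(|W_i|/\sigma)|X_i]\le2$ for some $\sigma\ge 0$, where $\sigma=0$ stands for $W_i=0$.*

**Assumption (A2).** *There is $\kappa\in(0,1]$ such that $\|\mathsf f_\lambda\|^2\ge\kappa\sum_j\lambda_j^2\|f_j\|^2$ for all $\lambda$.*

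Up to the scaling of the errors, these are the noise and Gram matrix conditions of Bunea, Tsybakov and Wegkamp [5]. They use the penalty $2r\sum_j\|f_j\|_n|\lambda_j|$ and bound the sum of the empirical loss and the $\ell_1$ error. Their theorem also involves a uniform bound on the dictionary and requires $n\gg M^2\log M$. One of their aims is to do as well as least squares on the unknown support.

For that benchmark, the relevant measure of a support $S$ is
$$K(S)=\sup_{x\in\mathcal X}\sum_{j\in S}\frac{f_j^2(x)}{\|f_j\|^2},\qquad K(\lambda)=K(J(\lambda)).$$
For an orthonormal dictionary, $K(S)$ is the supremum of the inverse Christoffel function of the span. Least squares on $S$ is then stable when $n\gtrsim K(S)\log(2|S|)$ [9].

The known conditions for an unknown support involve larger quantities. Let $L_j=\|f_j\|_\infty/\|f_j\|$. Up to logarithms, the required sample size is $|S|\max_jL_j^2$ in [7, 8, 11, 18]. For weighted $\ell_1$ penalties it is $\sum_{j\in S}L_j^2$ [4, 17]; see also [6] for earlier oracle inequalities. We have
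$$|S|\le K(S)\le\sum_{j\in S}L_j^2\le |S|\,K(S).$$
For $|S|$ functions of constant modulus on the cells of a partition into sets of equal measure, $K(S)=|S|$ and $\sum_{j\in S}L_j^2=|S|^2$. The loss can therefore be quadratic.

The closest work is that of Adcock, Boyer and Brugiapaglia [1]. They obtain bounds of the oracle order for $\ell_1$ minimization under further hypotheses, including random signs of the coefficients. We reach the order $K(S)$, up to logarithms, for all coefficients and all dictionaries satisfying (A2).

Our procedure uses the penalty of [5] together with its least favourable version,
$$\Omega(v)=\sup_{p}\sum_{j=1}^M|v_j|\Big(\int f_j^2\,dp\Big)^{1/2},\tag{1}$$
where $p$ runs over all probability measures on $\mathcal X$. It has parameters $r\ge0$, $\gamma>0$, $K\ge1$, and a number of steps $N\ge1$. Write $\omega_j=\|f_j\|_n$ and $\widehat S(\lambda)=n^{-1}\sum_i\{Y_i-\mathsf f_\lambda(X_i)\}^2$. Only the indices in
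$$\mathcal J=\{j:\ \|f_j\|_\infty^2\le2K\omega_j^2\}$$
are used. Starting from $T_0=\emptyset$, do the following for $k=1,\dots,N$.

*Fitting step.* Choose
$$\lambda^k\in\arg\min_{J(\lambda)\subseteq\mathcal J}\Big\{\widehat S(\lambda)+2r\sum_j\omega_j|\lambda_j|+\gamma\,\Omega^2(\lambda_{T_{k-1}^c})\Big\}.\tag{2}$$

*Selection step.* Put $T_k=\{j:\pi_j\ge1/2\}$, where $\pi\in[0,1]^{\mathcal J}$ solves the linear program
$$\min\ \sum_{j\in\mathcal J}(1-\pi_j)\,\omega_j^2(\lambda^k_j)^2\quad\text{subject to}\quad\sup_x\sum_{j\in\mathcal J}\pi_j\frac{f_j^2(x)}{\omega_j^2}\le2K .\tag{3}$$

The aggregate is
$$\widetilde f=\mathsf f_{\widehat\lambda},\qquad\widehat\lambda=\sum_{k=1}^N4^k\lambda^k\Big/\sum_{k=1}^N4^k.\tag{4}$$

We establish three properties.

**P1. Oracle inequality.** Under (A1) and (A2), an inequality of the type introduced in [5] holds with leading constant one, simultaneously for all $\lambda$ with $K(\lambda)\le K$. The parameter $K$ may be of order $\kappa n/(\log M\log n)$.

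**P2. Recovery.** Without noise, a single sample of size $n\gtrsim\kappa^{-1}K\log M\log n$ recovers every $\lambda$ with $K(\lambda)\le K$.

**P3. Separation from $\ell_1$ methods.** No choice of design-dependent weights gives these guarantees to the $\ell_1$ penalty alone.

Several ingredients come from earlier work. Leaving a detected support unpenalized is the idea of [20]. The rounding in (3) is an approximate model projection in the spirit of [12]. The norm (1) belongs to the family studied in [16], and the leading constant one is obtained as in [14]. The sources of the norm comparison are discussed after Theorem 3.

## 2 Main oracle inequality

Let $A_0$ be a sufficiently large absolute constant. We require
$$r\ge6\sigma\sqrt{\frac{\log(Mn)}n},\qquad A_0\frac{\log M\log n}{n}\le\gamma\le\frac{\kappa}{2^{11}K}.\tag{5}$$
Tuning thus needs an upper bound on $\sigma$ and a lower bound on $\kappa$, but no other knowledge of $\mu$. Define the remainder
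$$R(\lambda)=\frac{86\,r^2M(\lambda)}\kappa+4^{-N}\|\mathsf f_\lambda\|^2 .$$
Its second term is an optimization error, which decreases geometrically with the number of steps.

**Theorem 1.** *Assume (A1), (A2) and (5). With probability at least $1-6/n$, the following inequalities hold for all $\lambda$ with $K(\lambda)\le K$:*
$$\|\widetilde f-f\|_n^2+r\sum_j\|f_j\|_n|\widehat\lambda_j-\lambda_j|\le\|\mathsf f_\lambda-f\|_n^2+R(\lambda),\tag{6}$$
$$\|\widetilde f-\mathsf f_\lambda\|^2\le20\,\|\mathsf f_\lambda-f\|_n^2+R(\lambda).\tag{7}$$

For a fixed $\lambda$ there is also a version of (6) in $L_2(\mu)$.

**Theorem 2.** *Assume (A1), (A2) and (5), and put $\theta=\log(Mn)/(n\gamma)$. For every fixed $\lambda$ with $K(\lambda)\le K$, with probability at least $1-10/n$,*
$$\|\widetilde f-f\|^2+r\sum_j\|f_j\|_n|\widehat\lambda_j-\lambda_j|\le\|\mathsf f_\lambda-f\|^2+576\,\theta\big(\|\mathsf f_\lambda-f\|^2+\|\mathsf f_\lambda-f\|_n^2\big)+R(\lambda).\tag{8}$$

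*Remark 1.* The empirical term on the right of (8) has mean $\|\mathsf f_\lambda-f\|^2$. For the largest $\gamma$ allowed by (5), $\theta$ is of order $K\log(Mn)/(\kappa n)$. The leading constant tends to one in probability when this ratio tends to zero.

*Remark 2.* With the smallest $r$ in (5), the statistical remainder is of order $\sigma^2M(\lambda)\log(Mn)/(\kappa n)$. The quantity $K(\lambda)$ only determines which vectors may serve as oracles. Taking $M(\lambda)=1$ or $M(\lambda)=M$, when these supports are admissible, gives the model selection and linear aggregation rates of [19] up to a factor of at most $\kappa^{-1}\log(Mn)$ in order.

Both theorems rest on the next result, which needs neither (A1) nor (A2).

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every dictionary, every $\mu$ and every $t>0$, with probability at least $1-4e^{-t}$,*
$$\big|\,\|\mathsf f_v\|_n^2-\|\mathsf f_v\|^2\big|\le\frac14\|\mathsf f_v\|^2+C_0\,\frac{\log M\log n+t}n\,\Omega^2(v)\qquad\text{for all }v\in\mathbb R^M.\tag{9}$$

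Under (A2), the Cauchy–Schwarz inequality gives $\Omega^2(v)\le K(v)\|\mathsf f_v\|^2/\kappa$. Hence (9) yields a restricted isometry property over all supports with $K(S)\lesssim\kappa n/(\log M\log n)$.

Theorem 2.13 of [4] is a result of this kind with the larger norm $\sum_j\|f_j\|_\infty|v_j|$ and one more logarithm. Abstract sparsity norms are studied in [13].

Our proof encodes a function by the mistakes of an online predictor, as in [21]. It splits the function into amplitude levels, as in [11], and lets all levels share one budget, as in the entropic descent of [7]. To dispense with boundedness, we replace the entropy by the Gaussian mixture potential used for self-normalized sums [10] and in scale-free online learning [15]. The regret of the resulting predictor is controlled by (1).

We now turn to computation. Since $2|v|\sqrt a=\inf_{\zeta>0}(v^2/\zeta+\zeta a)$, the minimax theorem and a rescaling of $\zeta$ give, for $v$ supported in $\mathcal J$,
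$$\Omega^2(v)=\inf\Big\{\sum_{j\in\mathcal J}v_j^2/\zeta_j:\ \zeta_j>0,\ \ \sup_x\sum_{j\in\mathcal J}\zeta_jf_j^2(x)\le1\Big\}.$$
If $\mathcal X$ is finite, (2) is therefore a second-order cone program of size polynomial in $M$, $n$ and $|\mathcal X|$. For general $\mathcal X$, unlabelled points can replace the supremum.

**Proposition 1.** *Let $\mathcal Z$ consist of $X_1,\dots,X_n$ and $Mn$ further independent points drawn from $\mu$. Replace $\mathcal X$ by $\mathcal Z$ in (1) and (3), leaving $\mathcal J$ unchanged. Then (2) and (3) have size polynomial in $M$ and $n$, and Theorem 1 holds with probability at least $1-9/n$.*

## 3 Recovery of sparse vectors

The first corollary is the sparsity property of [5], with no uniform bound on the dictionary and with $M$ allowed to exceed $n$.

**Corollary 1.** *Assume (A1), (A2) and (5), with $r>0$. Let $\lambda^*$ satisfy $K(\lambda^*)\le K$ and $\|\mathsf f_{\lambda^*}-f\|_\infty^2\le r^2M(\lambda^*)$. Take $N$ such that $4^{-N}\|\mathsf f_{\lambda^*}\|^2\le r^2M(\lambda^*)$. With probability at least $1-6/n$,*
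$$\|\widetilde f-f\|^2\le\frac{130\,r^2M(\lambda^*)}\kappa,\qquad\sum_j\|f_j\|\,|\widehat\lambda_j-\lambda_j^*|\le\frac{125\,rM(\lambda^*)}\kappa .$$

Without noise, one sample serves for all functions. The number of steps needed for exact recovery does not depend on the sizes of the coefficients.

**Corollary 2.** *Assume (A2) and (5), with $\sigma=r=0$. With probability at least $1-4/n$, the design has the following properties.*

*(i) For every $f$ and every $\lambda$ with $K(\lambda)\le K$,*
$$\|\widetilde f-f\|\le6\|\mathsf f_\lambda-f\|_\infty+2^{-N}\|\mathsf f_\lambda\|.$$

*(ii) If $f=\mathsf f_\lambda$ with $K(\lambda)\le K$, then $\lambda^k=\lambda$ for all $k\ge1+K(1+\log K)$.*

*Remark 3.* The sample size in Corollary 2 cannot be improved in general. For the Walsh system $K(S)=|S|$, and with $K=\sqrt M$ the corollary needs $n\asymp K\log^2K$. By [2], a random set of $cK\log^2K$ points, for a small enough $c$, fails to distinguish all $K$-sparse vectors. We do not know whether the factor $\log n$ can be removed, for general dictionaries, when only one fixed vector is to be recovered.

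## 4 Limits of weighted $\ell_1$ penalties

One might hope that better weights in the penalty of [5] would make the iteration unnecessary. The next theorem rules this out, even for a fixed vector and without noise.

**Theorem 4.** *For every sufficiently large power of four $K$, there is an orthonormal dictionary of $M=2K^4$ functions with the following property. Let $n\le K^{3/2}/512$, and let $w_1,\dots,w_M$ be any positive measurable functions of $X_1,\dots,X_n$. Then there is a non-random $\lambda^*\in\{-1,0,1\}^M$ with $M(\lambda^*)=K(\lambda^*)=K$ such that, for the data $Y_i=\mathsf f_{\lambda^*}(X_i)$, the following holds with probability at least $1/40$.*

*For every $\tau>0$, every minimizer $\lambda$ of $\widehat S(\lambda)+\tau\sum_jw_j|\lambda_j|$ satisfies*
$$\max_j|\lambda_j-\lambda_j^*|\ge1/2 .$$
*So does every minimizer of $\sum_jw_j|\lambda_j|$ subject to $\widehat S(\lambda)=0$.*

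Rescaling $\lambda^*$ makes the error arbitrarily large. For the same dictionary, Corollary 2 gives exact recovery from $O(K\log^2K)$ observations.

## 5 Proofs of the theorems

We use two properties of $\Omega$. By homogeneity, for every finite measure $\nu$,
$$\sum_j|v_j|\Big(\int f_j^2\,d\nu\Big)^{1/2}\le\Omega(v)\sqrt{\nu(\mathcal X)}.\tag{10}$$
In particular $\|\mathsf f_v\|_\infty\le\Omega(v)$. By the Cauchy–Schwarz inequality, for any positive numbers $a_j$,
$$\Omega^2(v_T)\le\Big(\sup_x\sum_{j\in T}f_j^2(x)/a_j^2\Big)\sum_{j\in T}a_j^2v_j^2 .\tag{11}$$
For a finite list of points $\mathcal Z$, let $\Omega_{\mathcal Z}\le\Omega$ be defined by (1) with $p$ supported on $\mathcal Z$. It satisfies (10) and (11) with $\mathcal X$ replaced by $\mathcal Z$.

**Proof of Theorem 3.** There is nothing to prove when $\Omega(v)=\infty$. By homogeneity and continuity, it suffices to consider a countable dense subset of $\{v:\Omega(v)=1\}$.

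Take an independent copy $X'_1,\dots,X_n'$ of the design. For a given $v$, write $p=\|\mathsf f_v\|^2$, and let $a$ and $a'$ be the squared empirical norms of $\mathsf f_v$ on the two samples. By Lemma 2 below, with probability at least $1-2e^{-t}$, all such $v$ satisfy
$$|a-a'|\le\frac{a+a'}{20}+b,\qquad b=C_1\frac{\log M\log n+t}n.\tag{12}$$
Since $|\mathsf f_v|\le1$, we have $\operatorname{Var}(a')\le p/n$. For each fixed $v$, Chebyshev's inequality gives, with probability at least $1/2$,
$$|a'-p|\le\sqrt{2p/n}\le p/10+5/n.\tag{13}$$
Using $a+a'\le2p+|a-p|+|a'-p|$, we see that (12) and (13) imply
$$|a-p|\le p/4+2b+6/n.\tag{14}$$
If the first sample violates (14), select the first $v$ for which it does. Conditionally on that sample, (13) holds for this $v$ with probability at least $1/2$, and then (12) fails. Hence (14) fails for some $v$ with probability at most $4e^{-t}$. ∎

**Proof of Theorem 1.** In this proof we use the weighted norms
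$$|v|_1=\sum_j\omega_j|v_j|,\qquad|v|_2^2=\sum_j\omega_j^2v_j^2,$$
and we put $\varepsilon=\gamma K/\kappa\le2^{-11}$.

*Step 1: the events.* Let $E_1$ be the event that
$$\big|\,\|\mathsf f_v\|_n^2-\|\mathsf f_v\|^2\big|\le\tfrac14\|\mathsf f_v\|^2+\tfrac\gamma{24}\Omega^2(v)\quad\text{for all }v.\tag{15}$$
Theorem 3 with $t=\log n$ gives $\mathbb P(E_1^c)\le4/n$ when $A_0$ is large enough.

Applied to a coordinate vector, (15) reads
$$\big|\omega_j^2-\|f_j\|^2\big|\le\tfrac14\|f_j\|^2+\tfrac\gamma{24}\|f_j\|_\infty^2 .$$
Since $\gamma K\le2^{-11}$, it follows that on $E_1$
$$\tfrac12\|f_j\|^2\le\omega_j^2\le\tfrac43\|f_j\|^2\quad\text{whenever }j\in\mathcal J\text{ or }K(\{j\})\le K.\tag{16}$$
Consequently, if $K(S)\le K$, then $S\subseteq\mathcal J$ and the indicator of $S$ is feasible in (3). Moreover, (A2) gives
$$|v|_2^2\le\frac4{3\kappa}\|\mathsf f_v\|^2\quad\text{if }J(v)\subseteq\mathcal J.\tag{17}$$

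Let $E_2$ be the event that $|n^{-1}\sum_iW_if_j(X_i)|\le r\omega_j/2$ for all $j\in\mathcal J$. Assumption (A1) gives $\mathbb E(|W_i|^m|X_i)\le m!\,\sigma^m$. Apply Bernstein's inequality [3, Theorem 2.10] conditionally on the design, with $t=\log(Mn)$. For each $j\in\mathcal J$, with probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_iW_if_j(X_i)\Big|\le2\sigma\omega_j\sqrt{\frac tn}+\sigma\omega_j\sqrt{2K}\,\frac tn\le3\sigma\omega_j\sqrt{\frac tn}.$$
The last inequality uses $Kt/n\le\gamma K\le1/2$. Thus $\mathbb P(E_2^c)\le2/n$. The rest of the argument is deterministic on $E_1\cap E_2$.

*Step 2: selection.* Fix $\lambda$ with $K(\lambda)\le K$. Put $S=J(\lambda)$, $s=|S|$ and $g=f-\mathsf f_\lambda$. With $\lambda^0=0$, define
$$\delta^k=\lambda^k-\lambda,\qquad D_k^2=\|\mathsf f_{\delta^k}\|^2+\gamma\Omega^2(\delta^k),\qquad d_k=|\lambda_{T_k^c}|_2 .$$
Because $\pi_j\ge1/2$ on $T_k$, we have $\sup_x\sum_{j\in T_k}f_j^2(x)/\omega_j^2\le4K$. Because $1-\pi_j>1/2$ off $T_k$ and the indicator of $S$ is feasible,
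$$\tfrac12|\lambda^k_{T_k^c}|_2^2\le|\lambda^k_{S^c}|_2^2\le|\delta^k|_2^2 .$$
Hence $d_k\le(1+\sqrt2)|\delta^k|_2$. This also holds for $k=0$. By (17),
$$d_k^2\le8D_k^2/\kappa\qquad(k\ge0).\tag{18}$$

*Step 3: fitting.* Write $\delta=\delta^k$ and $T=T_{k-1}$. The penalty in (2) is convex and $\widehat S$ is quadratic. The criterion at $\lambda$ therefore exceeds its minimum by at least $\|\mathsf f_\delta\|_n^2$. On $E_2$,
$$\widehat S(\lambda^k)-\widehat S(\lambda)\ge\|\mathsf f_\delta\|_n^2-2\langle g,\mathsf f_\delta\rangle_n-r|\delta|_1 .$$
Also $|\delta|_1+|\lambda|_1-|\lambda^k|_1\le2|\delta_S|_1\le2\sqrt s\,|\delta|_2$. Together these give
$$2\|\mathsf f_\delta\|_n^2-2\langle g,\mathsf f_\delta\rangle_n+r|\delta|_1+\gamma\Omega^2(\lambda^k_{T^c})\le4r\sqrt s\,|\delta|_2+\gamma\Omega^2(\lambda_{T^c}).$$

By (11), $\Omega^2(\lambda_{T^c})\le2Kd_{k-1}^2$ and $\Omega^2(\delta_T)\le4K|\delta|_2^2$. Since $\delta=\delta_T+\lambda^k_{T^c}-\lambda_{T^c}$,
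$$\tfrac13\Omega^2(\delta)\le4K|\delta|_2^2+\Omega^2(\lambda^k_{T^c})+2Kd_{k-1}^2 .$$
We conclude that
$$U_k:=2\|\mathsf f_\delta\|_n^2-2\langle g,\mathsf f_\delta\rangle_n+r|\delta|_1+\tfrac\gamma3\Omega^2(\delta)\le4r\sqrt s\,|\delta|_2+4\gamma K|\delta|_2^2+4\gamma Kd_{k-1}^2.\tag{19}$$

Put $\rho=86r^2s/\kappa$. By (17) and (18), the three terms on the right satisfy
$$4r\sqrt s\,|\delta|_2\le\rho+\frac{D_k^2}{16},\qquad4\gamma K|\delta|_2^2\le\frac{16\varepsilon}3D_k^2\le\frac{D_k^2}{16},\qquad4\gamma Kd_{k-1}^2\le32\varepsilon D_{k-1}^2\le\frac{D_{k-1}^2}{64}.$$
Therefore
$$U_k\le\rho+D_k^2/8+D_{k-1}^2/64.\tag{20}$$

*Step 4: lower bounds on $U_k$.* Inequality (15) implies
$$\|\mathsf f_\delta\|_n^2+\tfrac\gamma3\Omega^2(\delta)\ge\tfrac14D_k^2,\qquad2\|\mathsf f_\delta\|_n^2+\tfrac\gamma3\Omega^2(\delta)\ge\|\mathsf f_\delta\|^2+\tfrac14D_k^2.\tag{21}$$
It also gives $\|\mathsf f_\delta\|_n^2\le\frac54D_k^2$, so that $2\langle g,\mathsf f_\delta\rangle_n\le20\|g\|_n^2+D_k^2/16$. Define the convex functions
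$$H_1(u)=\|\mathsf f_u-f\|_n^2-\|g\|_n^2+r|u-\lambda|_1,\qquad H_2(u)=\|\mathsf f_u-\mathsf f_\lambda\|^2-20\|g\|_n^2 .$$
Using the first part of (21) for $H=H_1$ and the second for $H=H_2$, we get
$$U_k\ge H(\lambda^k)+\tfrac3{16}D_k^2.\tag{22}$$

*Step 5: summation.* By (20) and (22),
$$H(\lambda^k)+D_k^2/16\le\rho+D_{k-1}^2/64 .$$
Multiply by $4^k$ and sum over $k=1,\dots,N$. The terms $D_1^2,\dots,D_{N-1}^2$ cancel, and convexity of $H$ gives
$$H(\widehat\lambda)\le\rho+4^{-N}D_0^2/16 .$$
By (11) and (A2), $D_0^2\le(1+\varepsilon)\|\mathsf f_\lambda\|^2$. Hence $H(\widehat\lambda)\le R(\lambda)$, which proves (6) and (7). ∎

**Proof of Theorem 2.** Keep the notation above and put $a^2=\|g\|^2+\|g\|_n^2$. Apply Lemma 3 with $t=\log(Mn)$ to $g(X_i)f_j(X_i)$, for each bounded $f_j$. Then use (10) with $d\nu=g^2\,d(\mu+\mu_n)$. With probability at least $1-4/n$, all $v$ supported in $\mathcal J$ satisfy
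$$|\langle g,\mathsf f_v\rangle_n-\langle g,\mathsf f_v\rangle|\le6a\sqrt{t/n}\;\Omega(v).$$
For $v=\delta^k$, twice the right side is at most $12a\sqrt\theta\,D_k\le576\,\theta a^2+D_k^2/16$. The second part of (21) now shows that (22) holds for the convex function
$$H(u)=\|\mathsf f_u-f\|^2-\|g\|^2+r|u-\lambda|_1-576\,\theta a^2 .$$
Step 5 gives (8). ∎

**Proof of Proposition 1.** Let $V$ be the span of the $f_j$ with $K(\{j\})\le3K$. By (16), on $E_1$ it contains every $f_j$ with $j\in\mathcal J$. By (A2), $\|h\|_\infty^2\le(3KM/\kappa)\|h\|^2$ for all $h\in V$.

We use the matrix Chernoff bound in the form of [9, Theorem 1]. It states that if $\|h\|_\infty^2\le B\|h\|^2$ on a space of dimension $d$, then the squared empirical norm on $P$ independent points is within $\|h\|^2/10$ of $\|h\|^2$ throughout that space, except with probability at most $2d\exp(-cP/B)$. Here $c>0$ is absolute. For $V$ and the $Mn$ new points, the exceptional probability is at most $2M\exp(-c\kappa n/(3K))$. By (5), this is at most $1/n$.

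Split the new points into $M$ blocks of size $n$. Apply Lemma 2, with $t=\log(Mn)$, to the design paired with each block. Except with probability $2/n$, all $M$ inequalities hold, and they remain true with the larger norm $\Omega_{\mathcal Z}$. Average them over the blocks and repeat the passage from (12) and (13) to (14). This gives (15) with $\Omega_{\mathcal Z}$ in place of $\Omega$, for all $v$ supported in $\mathcal J$. Steps 2–5 then apply unchanged, on the intersection of these events with $E_1\cap E_2$. ∎

**Proof of Corollary 1.** Put $s=M(\lambda^*)$. By (7), $\|\widetilde f-\mathsf f_{\lambda^*}\|^2\le107r^2s/\kappa$, and the triangle inequality gives the first bound. By (6), $r|\widehat\lambda-\lambda^*|_1\le88r^2s/\kappa$. The second bound follows from (16). ∎

**Proof of Corollary 2.** Here $E_2$ holds surely, and $E_1$ does not depend on $f$. Part (i) follows from (7), since $1+\sqrt{20}\le6$.

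In part (ii) we have $g=0$ and $r=0$. Inequalities (19) and (21) give $D_k^2/4\le D_k^2/16+4\gamma Kd_{k-1}^2$. With (18), this yields
$$D_k^2\le\tfrac{64}3\gamma Kd_{k-1}^2,\qquad d_k^2\le d_{k-1}^2/12 .$$
In particular, $\lambda^k=\lambda$ as soon as $d_{k-1}=0$, which settles the case $s=0$.

If $s\ge1$, a non-zero value of $d_k^2$ lies in one of the $s$ intervals $[\omega_j^2\lambda_j^2,\ s\,\omega_j^2\lambda_j^2]$, $j\in S$. Each interval contains at most $1+\log s$ terms of the sequence. Thus $d_k=0$ for $k\ge s(1+\log s)$. It remains to note that $s\le K$. ∎

**Proof of Theorem 4.** *The dictionary.* Write $K=m^2$ and $D=m^6$, and let $H$ be an $m\times m$ Hadamard matrix. Let $X=(a,b,z,z')$ be uniform on $\{1,\dots,m\}^2\times\{\pm1\}^D\times\{\pm1\}^D$. For $\alpha,\beta,k\le m$ and $l\le D$, define
$$\phi_{\alpha kl}=\sqrt m\,I_{\{a=\alpha\}}H_{kb}\,z_l,\qquad\psi_{\beta kl}=\sqrt m\,I_{\{b=\beta\}}H_{ka}\,z'_l .$$
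These $2m^8$ functions are orthonormal. Call the $m^2$ functions of one type with a common $l$ a *block*. The squares of the functions in a block sum to $m^2$ everywhere.

The candidates for $\mathsf f_{\lambda^*}$ are
$$\sum_{\alpha,k}H_{k\beta}\,\phi_{\alpha kl}=m^{3/2}I_{\{b=\beta\}}z_l\qquad(\beta\le m,\ l\le D),\tag{23}$$
and the analogous functions with the two types exchanged. There are $2mD$ candidates, each with coefficients $\pm1$ on one block.

*A good event.* Let $I_\beta=\{i:b_i=\beta\}$ and $Z_l=(z'_{il})_{i\in I_\beta}$. Let $G$ be the event that, for every $\beta$, we have $|I_\beta|\le m^2/256$ and
$$\frac1D\sum_{l\le D}\min(|u^\top Z_l|,1)\ge\frac38\quad\text{for all unit vectors }u\in\mathbb R^{I_\beta},\tag{24}$$
and that the same holds with $(a,z)$ in place of $(b,z')$.

The variable $|I_\beta|$ is binomial with mean at most $m^2/512$. It exceeds $m^2/256$ with probability at most $\exp(-m^2/1536)$.

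Now condition on $I_\beta$, of size at most $m^2/256$. Khintchine's inequality with its optimal constant gives $\mathbb E|u^\top Z_l|\ge2^{-1/2}$. Since $\min(|y|,1)\ge|y|-y^2/4$, each term in (24) has mean at least $2^{-1/2}-1/4>3/8+0.08$. By symmetrization and contraction [3, Chapter 11], the largest shortfall of the average below its mean, over $\|u\|_2\le 1$, has expectation at most $2\sqrt{|I_\beta|/D}\le1/(8m^2)$. By Markov's inequality, (24) fails with probability at most $2/m^2$. A union bound gives $\mathbb P(G)\ge4/5$ for large $m$.

*A cheaper interpolant.* Fix a design in $G$. The weight of a block is the sum of its $w_j$. For each type, consider the $(D/8)$-th largest block weight. Let $q$ be the smaller of these two numbers, and suppose by symmetry that it belongs to type $\psi$. Then at least $D/8$ blocks of type $\phi$ have weight at least $q$. Also, a set $\mathcal L$ of at least $7D/8$ indices $l$ gives blocks of type $\psi$ with weight at most $q$.

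The blocks in $\mathcal L$ have total weight at most $Dq$. Hence, for at least half of the values of $\beta$, there is a $k$ with
$$\sum_{l\in\mathcal L}w(\psi_{\beta kl})\le2Dq/m^2 .$$
Fix such $\beta$ and $k$, and a block $l_0$ of type $\phi$ with weight at least $q$. Let $\lambda^*$ be the candidate (23) indexed by $(\beta,l_0)$.

By (24), $\sum_{l\in\mathcal L}|u^\top Z_l|\ge D/4$ for all unit $u$. The left side is the support function of the convex set $\{\sum_{l\in\mathcal L}c_lZ_l:\max_l|c_l|\le1\}$. This set therefore contains the Euclidean ball of radius $D/4$. The vector $(H_{ka_i}z_{il_0})_{i\in I_\beta}$ has norm at most $m/16$, so it equals $\sum_{l\in\mathcal L}c_lZ_l$ for some $c$ with $\max_l|c_l|\le m/(4D)$.

The function $\sum_{l\in\mathcal L}mc_l\psi_{\beta kl}$ then agrees with $\mathsf f_{\lambda^*}$ at every design point. Its weighted $\ell_1$ norm is at most
$$m\cdot\frac m{4D}\cdot\frac{2Dq}{m^2}=\frac q2 .$$
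Every minimizer in the statement thus satisfies $\sum_jw_j|\lambda_j|\le q/2\le\frac12\sum_{j\in J(\lambda^*)}w_j$. It follows that $|\lambda_j|\le1/2$ for some $j\in J(\lambda^*)$.

*Averaging.* For each design in $G$, this happens for at least $(D/8)(m/2)$ candidates, a fraction $1/32$ of them. Hence it happens for some fixed candidate with probability at least $\mathbb P(G)/32\ge1/40$. ∎

## 6 Technical Lemmas

Given a list of points $\mathcal Z=(x_1,\dots,x_P)$, a *word* is a finite string over the alphabet formed by the $2P$ pairs $(i,\pm1)$ and a separator $\#$. Its length is denoted by $|u|$.

**Lemma 1.** *One can assign to every word $u$ a vector $g_u\in\mathbb R^P$, depending only on $u$, $\mathcal Z$ and the dictionary, so that the following holds. For every $v$ with $\Omega_{\mathcal Z}(v)\le1$ there are words $u_1,u_2,\dots$, each a prefix of the next, such that $u_k$ ends with its $k$-th separator and*
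$$\max_i|g_{u_k}(i)-\mathsf f_v(x_i)|\le2^{-k},\qquad\sum_{k\ge1}4^{-k}|u_k|\le120\log M .$$

*Proof.* Discard the functions that vanish on $\mathcal Z$. Rescale the others so that $\max_i|f_j(x_i)|=1$, and rescale $v$ inversely. This changes neither $\Omega_{\mathcal Z}(v)$ nor the values of $\mathsf f_v$ on $\mathcal Z$. Taking point masses in (1) shows that now $|v_j|\le1$.

*Decoding.* A letter $(i,\pm1)$ preceded by $k-1$ separators is read as a step of size $e=\pm2^{-k}$ at the point $x_i$. After steps of sizes $e_1,e_2,\dots$ at points $y_1,y_2,\dots$, put
$$s_j=\sum_\ell e_\ell f_j(y_\ell),\qquad q_j=\sum_\ell e_\ell^2f_j^2(y_\ell),\qquad Q=\sum_\ell e_\ell^2,\qquad b_j=(M^{-2}+q_j)^{1/2}.$$
With $\xi\sim N(0,M^2)$, define the potential
$$\Phi=\frac1M\sum_j\mathbb E\exp\Big(\xi s_j-\frac{\xi^2q_j}2\Big)=\sum_j\frac1{M^2b_j}\exp\Big(\frac{s_j^2}{2b_j^2}\Big).$$
Its initial value is at most $1$.

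Let $\Phi^\pm$ be the value after one further step of size $\pm h$ at $x_i$, and put $p_h(i)=(\Phi^+-\Phi^-)/(2h)$. Since $\cosh y\le e^{y^2/2}$, we have $\Phi^++\Phi^-\le2\Phi$. Therefore
$$\Phi^\pm\le\Phi\pm h\,p_h(i).\tag{25}$$
For a word $u$ with $k$ separators, let $g_u$ be the vector $p_{2^{-k}}$ in the state reached after reading $u$.

*Encoding.* At level $k$, set $h=2^{-k}$. As long as some $i$ satisfies $|\mathsf f_v(x_i)-p_h(i)|>h$, make a step at $x_i$ of size $e=\pm h$, with the sign of $\mathsf f_v(x_i)-p_h(i)$. When no such $i$ remains, write a separator. This completes $u_k$.

By (25), each step increases $\Phi$ by at most $e\,p_h(i)\le e\,\mathsf f_v(x_i)-e^2$. Summing over the steps, we have at all times
$$Q\le1+\sum_jv_js_j-\Phi.\tag{26}$$

Put $B=M^2(1+Q)$. Since $q_j\le Q$, we have $M^2b_j^2|v_j|\le B$. With $y=|s_j|/b_j$, the contribution of the index $j$ to the right side of (26) is thus at most
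$$|v_j|b_j\big(y-B^{-1}e^{y^2/2}\big)\le2|v_j|b_j\sqrt{\log B}.$$
Indeed, if $y>2\sqrt{\log B}$, then $e^{y^2/2}\ge Be^{y^2/4}\ge By$.

Now apply (10) to the measure $\sum_\ell e_\ell^2\delta_{y_\ell}$. It gives $\sum_j|v_j|\sqrt{q_j}\le\sqrt Q$, and so $\sum_j|v_j|b_j\le1+\sqrt Q$. With $Z=1+Q$, inequality (26) yields
$$Z\le2+\sqrt{8Z\log(M^2Z)}.$$
Hence $Z\le4+16\log M+8\log Z$. Since $8\log Z\le Z/2+14.2$ and $M\ge2$, we obtain $Q\le85\log M$.

This bound holds at all times, so every level ends after finitely many steps. If level $k$ has $m_k$ steps, then $\sum_k4^{-k}m_k\le85\log M$ and $|u_k|=m_1+\dots+m_k+k$. Therefore
$$\sum_k4^{-k}|u_k|\le\tfrac43\cdot85\log M+\tfrac49\le120\log M .\qquad∎$$

**Lemma 2.** *Let $\mathcal Z$ consist of two independent samples of size $n$ from $\mu$, with empirical norms $\|\cdot\|_n$ and $\|\cdot\|_{n'}$. There is an absolute constant $C_1$ such that, for every $t>0$, with probability at least $1-2e^{-t}$, all $v$ satisfy*
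$$\big|\,\|\mathsf f_v\|_n^2-\|\mathsf f_v\|_{n'}^2\big|\le\frac{\|\mathsf f_v\|_n^2+\|\mathsf f_v\|_{n'}^2}{20}+C_1\frac{\log M\log n+t}n\,\Omega_{\mathcal Z}^2(v).$$

*Proof.* Exchanging the $i$-th points of the two samples changes neither their joint law nor $\Omega_{\mathcal Z}$. We may therefore fix the points $x_1,\dots,x_{2n}$, take independent random signs $\epsilon_1,\dots,\epsilon_n$, and put $\epsilon_{n+i}=-\epsilon_i$. It suffices to bound $|\sum_{i\le2n}\epsilon_iF_i^2|$, where $F_i=\mathsf f_v(x_i)$ and $\Omega_{\mathcal Z}(v)\le1$. Let $\eta=1/100$.

Consider a word $u$ that ends with its $k$-th separator. Let $u_1,\dots,u_k=u$ be its prefixes that end with a separator. Let $I_u$ be the set of $i$ for which $k$ is the first index $l$ with $|g_{u_l}(i)|\ge2^{-l}/\eta$. Put $a_u(i)=g_u^2(i)$ for $i\in I_u$, and $a_u(i)=0$ otherwise.

Set $t_u=|u|\log(8n+2)+t$. By Hoeffding's inequality, with probability at least $1-2e^{-t_u}$,
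$$\Big|\sum_i\epsilon_ia_u(i)\Big|\le\Big(2t_u\max_ia_u(i)\sum_ia_u(i)\Big)^{1/2}\le\eta\sum_ia_u(i)+\frac{t_u}{2\eta}\max_ia_u(i).\tag{27}$$
There are at most $(4n+1)^\ell$ words of length $\ell$. Hence (27) holds for all these words simultaneously with probability at least $1-2e^{-t}$. We work on this event.

Given $v$, take the words $u_k$ of Lemma 1. The sets $I_{u_k}$ partition $\{i:F_i\ne0\}$. Define $G_i=g_{u_k}(i)$ for $i\in I_{u_k}$, and $G_i=0$ if $F_i=0$. Then $|F_i-G_i|\le\eta|G_i|$, so that
$$|F_i^2-G_i^2|\le3\eta G_i^2,\qquad G_i^2\le(1-\eta)^{-2}F_i^2 .$$

For $i\in I_{u_k}$ and $k\ge2$, the threshold was not reached at level $k-1$. Thus
$$|G_i|\le2^{1-k}/\eta+3\cdot2^{-k}\le3\cdot2^{-k}/\eta .$$
The final bound also holds for $k=1$, because $|F_i|\le1$.

Summing (27) over $u_1,u_2,\dots$ gives
$$\Big|\sum_i\epsilon_iF_i^2\Big|\le4\eta\sum_iG_i^2+\frac9{2\eta^3}\sum_k4^{-k}t_{u_k}\le\frac1{20}\sum_iF_i^2+\frac9{2\eta^3}\Big(120\log M\log(8n+2)+\frac t3\Big).$$
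Dividing by $n$ completes the proof. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and square integrable, and let $t\ge1$. With probability at least $1-4e^{-t}$,*
$$\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|\le6\sqrt{\frac tn}\Big(\frac1n\sum_i\xi_i^2+\mathbb E\xi_1^2\Big)^{1/2}.$$

*Proof.* Let $(\xi_i')$ be an independent copy of the sample. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$\Big|\frac1n\sum_i\xi_i'-\mathbb E\xi_1\Big|\le2\sqrt{\mathbb E\xi_1^2/n}\qquad\text{and}\qquad\frac1n\sum_i\xi_i'^2\le4\,\mathbb E\xi_1^2 .$$
If these hold and the asserted inequality fails, then
$$\Big|\sum_i(\xi_i-\xi_i')\Big|>2\Big(t\sum_i(\xi_i^2+\xi_i'^2)\Big)^{1/2}\ge\Big(2t\sum_i(\xi_i-\xi_i')^2\Big)^{1/2}.$$
The differences $\xi_i-\xi_i'$ are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the probability of this event by $2e^{-t}$. Since the two samples are independent, the asserted inequality fails with probability at most $4e^{-t}$. ∎
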